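# Learning Action Models: A Square-Root Law for Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolander and Gierasimczuk showed that deterministic propositional action models are finitely identifiable, and that arbitrary ones are identifiable in the limit. They proposed looking for more space-efficient learners. We determine how efficient such learners can be, for $n$ propositions and any number $k\le 2^n$ of events, up to factors polynomial in $n$. For deterministic actions with $n$ events, finite identification takes about $2^n$ bits of memory. Identification in the limit takes about $2^{n/2}$ bits, and no learner can do better, even with randomness. The upper bound is a case of a general law: every class $\mathcal X$ of deterministic actions can be identified in the limit by storing $O(\sqrt{2^n\log|\mathcal X|})$ observations. We also show that no single learner is optimal for all $k$, and that the square-root saving disappears for non-deterministic actions.

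---

An action model of dynamic epistemic logic describes an action as a set of events, each with a precondition and a postcondition. Bolander and Gierasimczuk [4] study an agent who must infer such a model from a stream of observed transitions. Every possible transition eventually appears, but the agent controls neither the order nor the repetitions. Their learners for actions with preconditions start from exponentially many candidate events and delete the refuted ones. The search for more space-efficient methods is listed in [4] as further work.

An arbitrary action takes exponential space just to write down, so the question concerns actions with short descriptions. A model with $k$ events over $n$ propositions fits into $O(nk)$ bits. Can it be learned with a comparable amount of memory?

In general it cannot. The table gives the number of bits that must be kept between observations, for $2\le k\le 2^n$ and $d=\min\{k,n\}$. Each expression is both an upper and a lower bound, up to a factor polynomial in $n$.

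| | finite identification | identification in the limit |
|---|---|---|
| deterministic actions | $2^d$ (Theorem 1) | $\sqrt{k\,2^d}$ (Theorem 2, Corollary 1) |
| arbitrary actions | impossible [4] | $k\sum_{i\le d}\binom ni$ (Theorem 3) |

The main result is the upper right entry. Without a memory bound, the two criteria do not differ on deterministic actions. With one, they do. For $k\ge n$, a learner who must announce that she has finished needs essentially as much space as the whole transition table. A learner who only has to converge needs about the square root of that, when $k$ is polynomial in $n$.

Section 1 fixes the classes of actions. Section 2 introduces memory bounds and proves all the lower bounds. Section 3 gives the learning method that attains the square root. Section 4 treats action libraries and restricted streams, and Section 5 discusses related and further work.

## 1 Action models and their size

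Fix a set $P$ of $n\ge2$ propositions, and let $S=\mathcal P(P)$ be the set of *states*. We write $[r]=\{1,\dots,r\}$, and $\log$ has base 2. As in [4], actions are propositional, fully observable and universally applicable, and have basic preconditions.

**Definition 1 (Action models).** An *event* is a pair $e=\langle\phi,\psi\rangle$ of consistent conjunctions of literals, where $\top$ is the empty conjunction. If $s\models\phi$, then $s\otimes e$ is obtained from $s$ by making the literals of $\psi$ true. The *graph* of $e$ is $\{(s,s\otimes e)\mid s\models\phi\}$.

An *action model*, or *action*, is a finite set $\mathcal A$ of events such that every state satisfies some precondition. Its graph $\mathrm{gr}(\mathcal A)$ is the union of the graphs of its events. It is *deterministic* if its preconditions are pairwise inconsistent.

We identify actions that have the same graph, and regard a deterministic action as a function $S\to S$. (The bisimulation-based equivalence of [4] implies equality of graphs. Observations reveal nothing beyond the graph.)

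Let $\mathsf{Act}(n,k)$ be the class of actions that have a model with at most $k$ events. Let $\mathsf{Det}(n,k)$ be the class of those that have a deterministic such model. There are $9^n$ events, so each class has at most $9^{nk}$ members. Every function $S\to S$ belongs to $\mathsf{Det}(n,2^n)$. *Unless stated otherwise, $2\le k\le2^n$ and $d=\min\{k,n\}$.*

A set $T\subseteq S$ *separates* a class of deterministic actions if any two distinct members differ somewhere on $T$.

**Lemma 1.** *Some set of at most $5n^22^d$ states separates $\mathsf{Det}(n,k)$.*

*Proof.* If $k\ge n$, take $S$. Suppose $k<n$. The negated preconditions of a deterministic model form an unsatisfiable set of clauses. This set is minimal, because the preconditions are consistent and pairwise inconsistent. By Tarsi's lemma [1], a minimal unsatisfiable set of clauses has more clauses than variables. So at most $k-1$ propositions occur in the preconditions.

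The truth value of any $p$ in $\mathcal A(s)$ therefore depends on at most $k$ propositions of $s$, and is a polynomial of degree at most $k$ over $\mathbb F_2$. A nonzero polynomial function of this degree is nonzero on at least a $2^{-k}$ fraction of its inputs (the Reed–Muller distance bound). Hence two distinct actions differ on at least that fraction of the states.

Draw $5nk2^k$ states independently and uniformly. A given pair of actions agrees on all of them with probability at most $e^{-5nk}$. There are fewer than $81^{nk}<e^{5nk}$ pairs, so some draw separates them all. ∎

**Actions on cells.** The deterministic lower bounds use actions that affect a single proposition. Fix distinct $p_1,\dots,p_{d-1},q\in P$. The *cell* of a state is the vector $z\in\{0,1\}^{d-1}$ of its values on $p_1,\dots,p_{d-1}$. For a Boolean function $g$ on cells, let $\mathcal A_g$ make $q$ true in the cells with $g(z)=1$ and do nothing elsewhere. If $g$ has a decision tree with at most $k$ leaves, then $\mathcal A_g\in\mathsf{Det}(n,k)$, with one event per leaf.

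Let $[z\mapsto1]$ be the list of all pairs $(s,s\cup\{q\})$ with $s$ in the cell $z$. Let $[z\mapsto0]$ be the list of all pairs $(s,s)$ with $s$ in that cell. The pair $(P,P)$ lies in the graph of every $\mathcal A_g$, and will serve as *padding*.

**Example 1.** A button may set off an alarm $q$, depending on the setting of three dials. Let $t,R,C$ be powers of two with $tRC=2^{d-1}$, and split the bits of a cell into a setting $(i,x,y)\in[t]\times[R]\times[C]$. For $u\in[R]^t$, $v\in[C]^t$ and $c\in\{0,1\}^t$, let $\mathcal A_{u,v,c}=\mathcal A_g$, where

$$
g(i,x,y)=\begin{cases}1&\text{if }x\ne u_i,\\ 0&\text{if }x=u_i\text{ and }y\ne v_i,\\ c_i&\text{if }x=u_i\text{ and }y=v_i.\end{cases}
$$

We call the cells $(i,u_i,v_i)$ *critical*. A decision tree for $g$ reads $i$, and then compares $x$ with $u_i$ and $y$ with $v_i$ bit by bit, stopping at the first mismatch. It has $t(\log R+\log C+1)\le td$ leaves.

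## 2 Learning action models with bounded memory

A *stream for* $\mathcal A$ is an infinite sequence $\mathcal E_0,\mathcal E_1,\dots$ of pairs of states, called *observations*, whose set of entries is exactly $\mathrm{gr}(\mathcal A)$. These are the sound and complete streams of [4]. Every finite sequence of elements of $\mathrm{gr}(\mathcal A)$ extends to a stream for $\mathcal A$.

**Definition 2 (Learners).** A *learner* consists of an initial memory value $m_0\in\mathbb N$ and computable functions $\delta$ and $\lambda$. Its memory evolves by $m_{i+1}=\delta(m_i,\mathcal E_i)$. Its output $\lambda(m_i)$ is an action or the symbol $\uparrow$ (undecided). We say that the learner:

1. *finitely identifies* $\mathcal A$ if, on every stream for $\mathcal A$, some output differs from $\uparrow$ and the first such output is $\mathcal A$;
2. *identifies $\mathcal A$ in the limit* if, on every stream for $\mathcal A$, all but finitely many outputs are $\mathcal A$;
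3. *uses $M$ bits on* $\mathcal A$, for an integer $M\ge1$, if $m_i<2^M$ at all times on every stream for $\mathcal A$.

These notions apply to a class when they apply to each of its members.

A finite learner can be made once-defined, as required in [4], with one more bit. Definition 2 counts only the memory kept between observations, which makes the lower bounds stronger. Total work space is treated in Section 3.3.

The lower bounds hold even for *extended learners*. For these, $\delta$ and $\lambda$ need not be computable, and may also depend, free of charge, on the time $i$ and on an infinite random string $\rho$. An extended learner must respect its memory bound for every $\rho$, and must succeed with probability at least $2/3$ on each stream.

We use a standard fact about guessing entries of a random table (compare [3]). The proof, by repeated trials as in [8], is included for completeness. For $\beta\in\{0,1\}^{[t]\times[C]}$ and $v\in[C]^t$, write $\beta(v)=(\beta(i,v_i))_{i\in[t]}$.

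**Lemma 2.** *Let $\beta$ and $v$ be uniform and independent. Let $\mu$ be a function with at most $2^M$ values, where $M\le tC/50$. Then every function $\gamma$ satisfies*
$$\Pr[\gamma(\mu(\beta),v)=\beta(v)]\le(3/5)^t.$$

*Proof.* Call this probability $\theta$. Let $h=\lceil C/4\rceil$, and draw independent uniform $v^1,\dots,v^h$. By Jensen's inequality, all $h$ guesses about the same $\beta$ are correct with probability at least $\theta^h$.

Let $J$ be the number of distinct positions $(i,v^l_i)$. Fix $v^1,\dots,v^h$ and a value $m$. Then all the guesses $\gamma(m,v^l)$ are correct with probability at most $2^{-J}$. A union bound over $m$ gives $\theta^h\le2^M\,\mathbb E[2^{-J}]$.

For each $i$, the $(l+1)$-st draw repeats an earlier position with conditional probability at most $l/C$. By the inequality of arithmetic and geometric means,

$$
\mathbb E[2^{-J}]\le\prod_{l=0}^{h-1}\Big(\frac12+\frac l{2C}\Big)^{t}\le\Big(\frac12+\frac{h-1}{4C}\Big)^{ht}\le\Big(\frac9{16}\Big)^{ht}.
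$$

Thus $\theta\le2^{4M/C}(9/16)^t\le(2^{0.08}\cdot9/16)^t\le(3/5)^t$. ∎

### 2.1 Finite identifiability

**Theorem 1.** *$\mathsf{Det}(n,k)$ is finitely identifiable with $O(n^32^d)$ bits. Every extended learner that finitely identifies it needs more than $2^d/200$ bits.*

*Proof.* For the upper bound, take $T$ from Lemma 1. For each state of $T$, record its successor or the fact that it has not yet been seen. Answer when the table is full.

For the lower bound, suppose the learner uses $M$ bits. Let $\beta$ assign a uniform bit to each cell, and let $v$ be a uniform cell. Present $[z\mapsto0]$ for all $z$ with $\beta(z)=1$, padded to length $2^n$. Then present $[z\mapsto0]$ for all $z\ne v$, followed by padding forever. Guess that $\beta(v)=1$ exactly when the learner gives an answer and its first answer is the identity action.

If $\beta(v)=1$, this is a stream for the identity, so the guess is right with probability at least $2/3$. Suppose $\beta(v)=0$, and let $g$ be the indicator of $v$, which has a tree with $d$ leaves. Every finite prefix extends to a stream for $\mathcal A_g$. So, for each time $i$, the probability that the identity has been given as the first answer by time $i$ is at most $1/3$. Letting $i\to\infty$, the guess is again right with probability at least $2/3$.

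Fix $\rho$ so that the success probability over $\beta,v$ is at least $2/3$. The guess is then determined by $v$ and the following summary of the first $2^n$ steps. If no answer has been given, the summary is the memory value. Otherwise it says whether the first answer was the identity. There are at most $2^M+2\le2^{2M}$ summaries. Lemma 2, with $t=1$ and $C=2^{d-1}$, gives $2M>2^d/100$. ∎

### 2.2 Identifiability in the limit

The preceding proof cuts the stream once. For identification in the limit of deterministic actions, one cut yields nothing. An observer of the first part can pass on any consistent action, in $O(nk)$ bits. An observer of the remainder corrects it wherever her own observations differ, and so converges to the target.

We therefore cut twice, using Example 1. In the first part of the stream the alarm is always triggered, and in the second it never is. The third part reveals the critical cells but omits them. The learner must then know which of the first two parts contained each critical cell.

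**Theorem 2.** *Suppose an extended learner identifies $\mathsf{Det}(n,k)$ in the limit with $M$ bits, and uses $M_0\le M$ bits on the one-event action $\langle\top,q\rangle$. Then*

$$
M\ \ge\ \frac{2^d}{40000}\,\min\Big\{1,\frac{k}{dM_0}\Big\}.\tag{1}
$$

*In particular, $M=\Omega\big(\sqrt{k2^d/d}\,\big)$.*

*Proof.* The last claim follows from (1) with $M_0=M$, since $k/d\le2^d$.

*Parameters.* Let $K$ be the power of two with $100M_0\le K<200M_0$. If $K>2^{d-1}$, then $M\ge M_0>2^d/400$ and (1) holds. Otherwise let $t$ be the largest power of two not exceeding $\min\{K,k/d\}$, and put $R=K/t$ and $C=2^{d-1}/K$. Then $tRC=2^{d-1}$ and $td\le k$, so the actions of Example 1 belong to $\mathsf{Det}(n,k)$. Moreover,

$$
M_0\le\frac{tR}{100},\qquad tC\ge\frac{2^d}{800}\min\Big\{1,\frac k{dM_0}\Big\}.
$$

It suffices to derive a contradiction from $M\le tC/50$.

*The stream.* For each $(i,x)\in[t]\times[R]$, draw an independent uniform pair
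$$X_{i,x}=(\sigma(i,x),\alpha(i,x))\in[C]\times\{0,1\}.$$
Draw $u\in[R]^t$ uniformly and independently, and put $(v_i,c_i)=X_{i,u_i}$. Finally draw $\beta\in\{0,1\}^{[t]\times[C]}$ uniformly subject to $\beta(v)=c$. The stream has three parts:

1. the lists $[(i,x,\sigma(i,x))\mapsto1]$ for all $(i,x)$ with $\alpha(i,x)=1$, padded to length $2^n$;
2. the lists $[(i,u_i,y)\mapsto0]$ for all $(i,y)$ with $\beta(i,y)=0$, padded to length $2^n$;
3. all transitions of $\mathcal A_{u,v,c}$ in non-critical cells, followed by padding forever.

This is a stream for $\mathcal A_{u,v,c}$. Indeed, a non-critical cell in part 1 has $x\ne u_i$, and one in part 2 has $y\ne v_i$, so both are presented correctly. The critical cell $(i,u_i,v_i)$ appears only in part 1 if $c_i=1$, and only in part 2 if $c_i=0$.

Fix $\rho$ so that the learner converges correctly with probability at least $2/3$ over this random stream. Let $\mu_1$ and $\mu_2$ be the memory values after parts 1 and 2.

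- The value $\mu_1$ is a function of $X$. Part 1 extends to a stream for $\langle\top,q\rangle$, so $\mu_1<2^{M_0}$.
- The value $\mu_2$ is a function of $(\mu_1,u,\beta)$, and $\mu_2<2^M$. We give this function the value $0$ on triples that cannot occur.
- Part 3 depends only on $(u,v)$. So the limit of the outputs, if it exists, is a function of $(\mu_2,u,v)$.

The action $\mathcal A_{u,v,c}$ determines $c$ once $u,v$ are given. Hence there is a function $\gamma$ such that the event $G=\{\gamma(\mu_2,u,v)=c\}$ satisfies
$$\mathbb P(G)\ge2/3,\tag{2}$$
where $\mathbb P$ is the law of $(\mu_1,u,v,c,\beta)$.

*A comparison law.* Define a law $\mathbb Q$ on the same tuples. Draw $(\mu_1,u)$ as under $\mathbb P$. Draw $(v,c)$ uniformly and independently of $(\mu_1,u)$. Then draw $\beta$ uniformly subject to $\beta(v)=c$.

Under $\mathbb Q$, given $(\mu_1,u)$, the variables $\beta$ and $v$ are uniform and independent, and $\mu_2$ is a function of $\beta$. Lemma 2 gives
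$$\mathbb Q(G)\le(3/5)^t.\tag{3}$$

*The two laws are close.* They differ only in the conditional law of $(v,c)$ given $(\mu_1,u)$. Under $\mathbb P$, the pair $(v,c)$ is uniform given $u$. So, with entropy $H$ and mutual information $I$ taken under $\mathbb P$, their relative entropy is

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=H(v,c\mid u)-H(v,c\mid\mu_1,u)=I(v,c\,;\mu_1\mid u).
$$

Order $[t]\times[R]$ linearly, and put $I_\omega=I(X_\omega;\mu_1\mid X_{<\omega})$ for each index $\omega$. The chain rule gives $\sum_\omega I_\omega\le H(\mu_1)\le M_0$. The $X_\omega$ are independent, so every set $B$ of indices below $\omega$ satisfies

$$
I(X_\omega;\mu_1\mid X_B)=H(X_\omega)-H(X_\omega\mid\mu_1,X_B)\le I_\omega .
$$

For each fixed $u$, the chain rule now gives $I((X_{i,u_i})_{i\in[t]};\mu_1)\le\sum_iI_{(i,u_i)}$. The vector $u$ is independent of $(X,\mu_1)$, and selects each index with probability $1/R$. Averaging over $u$,
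$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le M_0/R\le t/100.\tag{4}$$

*The contradiction.* By Jensen's inequality, every real function $F$ satisfies
$$\mathbb E_{\mathbb P}[F]\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}[2^F].$$
Let $F$ equal $t\log(4/3)$ on $G$ and $0$ elsewhere. By (3) and the convexity of $x\mapsto x^t$,
$$\mathbb E_{\mathbb Q}[2^F]\le1+(4/5)^t-(3/5)^t\le(6/5)^t.$$
Together with (2), this gives

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge t\Big(\frac23\log\frac43-\log\frac65\Big)>0.013\,t,
$$

contradicting (4). ∎

Taking $k=n$, deterministic actions with only $n$ events, all affecting at most the proposition $q$, already require $\Omega(2^{n/2})$ bits.

### 2.3 Non-deterministic actions

Non-deterministic actions are not finitely identifiable, even with two events [4]. For identification in the limit, they allow no square-root saving. Put $B=\sum_{i\le d}\binom ni$.

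**Theorem 3.** *$\mathsf{Act}(n,k)$ is identifiable in the limit with $O(nkB)$ bits. Every extended learner that identifies it in the limit needs $\Omega(kB/n^4)$ bits.*

*Proof.* Regard observations as points of $\mathbb F_2^{2n}$. For a set $\Sigma$ of points, let $\mathrm{cl}(\Sigma)$ be the set of common zeros of all polynomials of degree at most $k$ that vanish on $\Sigma$. The learner keeps a set $\Sigma$, initially empty, and adds an observation exactly when it lies outside $\mathrm{cl}(\Sigma)$. It outputs an action with graph $\mathrm{cl}(\Sigma)$ if there is one, and $\uparrow$ otherwise.

The graph of each event is an affine subspace of dimension at most $n$. Let $\mathcal A$ be the target and let $o\notin\mathrm{gr}(\mathcal A)$. For each event, choose an affine function that vanishes on its graph but not at $o$. Their product shows that $o\notin\mathrm{cl}(\Sigma)$. So $\mathrm{cl}(\Sigma)\subseteq\mathrm{gr}(\mathcal A)$. The closure also contains all past observations, and hence eventually equals $\mathrm{gr}(\mathcal A)$.

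For each stored point there is a polynomial of degree at most $k$ that is nonzero there and vanishes at all earlier stored points. Consider the stored points in the graph of one event. The restrictions of their polynomials to that subspace are linearly independent, and lie in a space of dimension at most $B$. Thus $|\Sigma|\le kB$.

For the lower bound, put $j=\min\{k-2,\lfloor n/2\rfloor\}$ and $r=k-1-j$, so that $1\le r<2^n$. Let $Z$ be the set of states of size $j$. Choose a set $Y$ of $r$ states and a state $y_0\notin Y$. Let $\chi_s$ be the conjunction of all literals true in $s$. For $v=(z,y)\in Z\times Y$, let $\mathcal A_v$ have the events

$$
\langle\top,\chi_{y'}\rangle\ \text{ for }y'\in(Y\cup\{y_0\})\setminus\{y\},\qquad\langle\neg p,\chi_y\rangle\ \text{ for }p\in z.
$$

Its graph contains every element of $Z\times Y$ except $v$. Adding $\langle\chi_z,\chi_y\rangle$ gives an action $\mathcal A'_v$ with $k$ events and graph $\mathrm{gr}(\mathcal A_v)\cup\{v\}$.

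Present a uniformly random subset of $Z\times Y$, padded to length $|Z\times Y|$ with $(\emptyset,y_0)$. Then cycle through $\mathrm{gr}(\mathcal A_v)$ for an independent uniform $v$. This is a stream for $\mathcal A'_v$ if $v$ lies in the subset, and for $\mathcal A_v$ otherwise. Fixing $\rho$ as before and applying Lemma 2 with $t=1$, the learner needs more than $r\binom nj/50$ bits. Finally, $r\ge k/(n+2)$, and $\binom ni\le n^2\binom nj$ for every $i\le d$. Therefore $r\binom nj=\Omega(kB/n^4)$. ∎

## 3 Learning actions via weighted update

We now match Theorem 2. A learner with little memory must discard most observations, and cannot even record which states it has seen. Our learner assigns to some states a *default* successor, which is never revised. It discards an observation that agrees with the default. Once a state has been observed, the absence of a stored observation for it therefore means that its default is correct.

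Memory is spent on states that have no default and on states whose default is wrong. We balance the two by *increasing* the weight of a hypothesis whenever a default contradicts it. This weighting is adapted from the apple-tasting algorithm of Chase and Mehalel [7].

### 3.1 Learning actions of known size

Let $\mathcal X$ be a class of deterministic actions, separated by $T\subseteq S$. Let $\pi$ give each member a positive rational weight, with total at most $1$. Let $\varepsilon\in(0,1)$ be rational. For a weight function $w$ on $\mathcal X$, write

$$
W=\sum_{h\in\mathcal X}w(h),\qquad W(s,y)=\sum_{h\in\mathcal X:\ h(s)\ne y}w(h).
$$

**Definition 3 (Weighted update).** The learner works with a list $\Sigma$ of observations, a weight function $w$, and a partial function $D$ from $T$ to $S$, the defaults. To *settle* means to repeat the following step for as long as possible:

> Take the lexicographically first $(s,y)\in T\times S$ such that $D(s)$ is undefined and $W(s,y)\le\varepsilon W$. Set $D(s)=y$, and multiply $w(h)$ by $1+\varepsilon$ for every $h$ with $h(s)\ne y$.

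Initially $\Sigma$ and $D$ are empty, $w=\pi$, and the learner settles. It discards an observation $(s,s')$ if $s\notin T$, or $(s,s')\in\Sigma$, or $D(s)=s'$. Otherwise it appends $(s,s')$ to $\Sigma$, sets $w(h)=0$ for every $h$ with $h(s)\ne s'$, and settles.

Let $D_\Sigma$ be the partial function that agrees with $\Sigma$ on the stored states and with $D$ elsewhere. The output is the first member of $\mathcal X$ that extends $D_\Sigma$, or $\uparrow$ if there is none.

A discarded observation changes nothing. So $w$ and $D$ can be recomputed from $\Sigma$, and *the memory consists of the list $\Sigma$ alone*. It takes $2n|\Sigma|+1$ bits.

**Theorem 4.** *The weighted update learner identifies $\mathcal X$ in the limit. On every stream for $f\in\mathcal X$, at all times,*

$$
|\Sigma|\le2\varepsilon|T|+\frac2\varepsilon\ln\frac1{\pi(f)}.
$$

*Proof.* Once $s\in T$ has been observed, either $(s,f(s))\in\Sigma$ or $D(s)=f(s)$. Both conditions persist, and all stored observations are correct. So from then on $D_\Sigma(s)=f(s)$. When all of $T$ has been observed, $D_\Sigma$ is the restriction of $f$ to $T$. Since $T$ separates $\mathcal X$, every later output is $f$.

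At any given time, let $a$ count the stored observations whose state had no default on arrival. Let $b$ count the others, whose state had a wrong default. No state is stored twice.

Each assignment of a default multiplies $W$ by at most $1+\varepsilon^2$, and there are at most $|T|$ assignments. Storing an observation never increases $W$. If $(s,s')$ is counted by $a$, then $W(s,s')>\varepsilon W$ on its arrival, because the learner had settled. Storing it therefore multiplies $W$ by at most $1-\varepsilon$.

The weight of $f$ is never set to zero, and each wrong default multiplies it by $1+\varepsilon$. Hence

$$
\pi(f)(1+\varepsilon)^b\le w(f)\le W\le(1+\varepsilon^2)^{|T|}(1-\varepsilon)^a.
$$

Take logarithms, and use $\ln(1+\varepsilon)\ge\varepsilon/2$ and $\ln(1+x)\le x$. This gives $(a+b)\varepsilon/2\le\varepsilon^2|T|+\ln(1/\pi(f))$. ∎

**Corollary 1 (Square-root law).** *Let $\mathcal X$ be a class of at least two deterministic actions, separated by $T$. Then $\mathcal X$ is identifiable in the limit by a learner that stores at most $5\sqrt{|T|\ln|\mathcal X|}$ observations and nothing else. In particular, $\mathsf{Det}(n,k)$ is identifiable in the limit with $O(n^{5/2}\sqrt{k2^d})$ bits.*

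*Proof.* Put $\eta=\sqrt{\ln|\mathcal X|/|T|}$. If $\eta\ge1$, the bound $|\Sigma|\le|T|$ suffices. Otherwise apply Theorem 4 with uniform $\pi$ and a rational $\varepsilon\in[\eta/2,\eta]$. For the last claim, use Lemma 1 and $|\mathsf{Det}(n,k)|\le9^{nk}$. ∎

Nothing here depends on the syntax of actions, so the law holds for any finite class of functions on a finite domain. Note also that this learner has converged by the time the learner of Theorem 1 answers. The extra memory in Theorem 1 pays only for knowing that convergence has occurred.

### 3.2 Learning actions of unknown size

Corollary 1 tunes $\varepsilon$ to $k$. One might hope for a single learner whose memory on every target is optimal for the size of that target. Instead there is a trade-off.

**Theorem 5.** *Let $m$ be an integer with $2^{n/2}\le m<2^n$.*

1. *Some learner identifies all deterministic actions in the limit, uses $O(n^2m)$ bits on one-event actions, and uses $O(nm+n^2k2^n/m)$ bits on $\mathsf{Det}(n,k)$ for every $k$.*
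2. *Suppose an extended learner identifies all deterministic actions in the limit and uses $m$ bits on one-event actions. Then it needs $\Omega(\min\{2^n,\,k2^n/(nm)\})$ bits on $\mathsf{Det}(n,k)$ for every $k\ge n$.*

*Proof.* For part 1, take $T=S$ and $\varepsilon=m/2^n$. Let $\pi(f)=18^{-n\kappa(f)}$, where $\kappa(f)$ is the least number of events in a deterministic model of $f$. The total weight is at most $\sum_{\kappa\ge1}2^{-n\kappa}\le1$. Theorem 4 gives $|\Sigma|\le2m+6n\kappa(f)2^n/m$. Both bounds follow, since $2^n/m\le m$.

For part 2, suppose the learner uses $M$ bits on $\mathsf{Det}(n,k)$. Apply (1) with $M_0=\min\{m,M\}$. ∎

**Example 2.** Ignore factors polynomial in $n$. Actions with $n$ events can be learned with $2^{n/2}$ bits, and actions with $\lceil2^{n/2}\rceil$ events with $2^{3n/4}$ bits. A learner that identifies both classes and is optimal on the first needs $2^n$ bits on the second. On that class it saves nothing over storing the whole table.

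### 3.3 Total work space

Recomputing $w$ and $D$ directly takes a large scratch table. For polynomially many events, the square-root bound survives even when scratch space is counted.

**Proposition 1.** *A Turing machine, given $n$ and $k$, can identify $\mathsf{Det}(n,k)$ in the limit in total space $2^{n/2}(nk)^{O(1)}$.*

*Proof.* We assign defaults in batches. Put $m=2^{\lceil n/2\rceil}$ and $T=S$. The hypotheses are now the deterministic models with at most $k$ events, without identifying equivalent ones. There are at most $9^{nk}$ of them, and they can be enumerated in space $(nk)^{O(1)}$. Each starts with weight $m^2$.

Settling proceeds in *rounds*. Let $U$ be the set of states $s$ without a default such that $W(s,y)\le W/m$ for some $y$. Give each of the first $\min\{m,|U|\}$ states of $U$ its least such $y$ as default. Then replace every $w(h)$ by $\lceil w(h)(1+\nu(h)/m)\rceil$, where $\nu(h)\le m$ counts the new defaults that contradict $h$. Settling ends after a round with $|U|\le m$. The rest of Definition 3 is unchanged, and so is the proof of convergence.

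Nonzero weights are integers of size at least $m^2$. So a round that assigns $j$ defaults multiplies $W$ by at most $1+2j/m^2\le2$. All rounds together multiply it by at most $e^2$. After settling, every state $s$ without a default satisfies $W(s,y)>W/(2m)$ for all $y$. Define $a$ and $b$ as in Theorem 4. Since $1+x\ge2^x$ on $[0,1]$,

$$
m^22^{b/m}\le w(f)\le W\le m^29^{nk}e^2\Big(1-\frac1{2m}\Big)^a.
$$

Thus $|\Sigma|=O(mnk)$, and every weight has $O(nk)$ bits. At most $2^n/m\le m$ rounds have $|U|>m$, and at most $|\Sigma|+1$ have $|U|\le m$. Counting each round and each stored observation as a *step*, there are $O(mnk)$ steps.

The machine keeps only the sequence of steps, with a marker for each round. A single weight or default after step $i$ can be computed by loops over states and hypotheses, with recursive calls for weights and defaults after step $i-1$. Each level of the recursion takes space $(nk)^{O(1)}$, and the depth is $O(mnk)$. The same loops decide when settling ends, whether to store an observation, and what to output. ∎

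## 4 Action libraries and restricted streams

The lower bounds use streams that jump between arbitrary states. An acting agent instead sees a *consecutive* stream, in which each transition starts where the previous one ended. Such streams are proposed for study in [4]. They do not remove the lower bounds.

For deterministic $\mathcal A$, let $l_{\mathcal A}$ be the library with an action named $a$, interpreted as $\mathcal A$, and known actions $\mathit{flip}_p$ that toggle each $p\in P$. A stream for a library lists exactly its transitions, each labelled by an action name. Definition 2 applies without change.

**Proposition 2.** *Suppose a learner identifies $\{l_{\mathcal A}\mid\mathcal A\in\mathsf{Det}(n,k)\}$ on consecutive streams with $M$ bits, finitely or in the limit. Then $\mathsf{Det}(n,k)$ is identifiable in the same sense with $M+n$ bits.*

*Proof.* Simulate the library learner and keep track of the current state. Begin with a fixed walk through all flip transitions. On receiving $(s,s')$, supply flips leading from the current state to $s$, and then $(s,a,s')$. This turns a stream for $\mathcal A$ into a consecutive stream for $l_{\mathcal A}$. Output the action that the library learner assigns to $a$. For finite identification, freeze the simulation at its first answer. ∎

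Restricting repetitions, in contrast, changes the picture completely. The following two arguments are standard.

**Proposition 3.** *$\mathsf{Det}(n,k)$ is identifiable in the limit with $O(nk)$ bits on streams in which every observation recurs infinitely often. It is finitely identifiable with $O(nk)$ bits on streams whose first $2^n$ observations are distinct.*

*Proof.* For the first claim, use identification by enumeration [11]. Keep one hypothesis, and move to the next whenever it is contradicted. A wrong hypothesis is eventually abandoned, and the target never is.

For the second, fix vectors $r_o\in\mathbb F_2^{7nk}$, one for each pair $o$ of states, such that the sums $\sum_{o\in\mathrm{gr}(\mathcal A)}r_o$ differ for distinct $\mathcal A\in\mathsf{Det}(n,k)$. A random choice works with positive probability, since $81^{nk}<2^{7nk}$. Keep a counter and the running sum, and answer after $2^n$ observations. ∎

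In the proof of Theorem 2, each observation other than the padding occurs at most twice. Thus polynomial memory suffices if observations come once, or infinitely often, but not if they may come once or twice.

## 5 Conclusions and related work

We have determined, up to factors polynomial in $n$, the memory cost of the learnability results of Bolander and Gierasimczuk. Deterministic actions can be learned with memory polynomial in $n$ exactly when $k=O(\log n)$, and arbitrary actions exactly when $k=O(1)$. For deterministic actions with polynomially many events, dropping the demand for a conclusive answer halves the exponent $d$, and no learner reduces it further.

**Related work.** The journal version [5] of [4] analyses the complexity of particular update learners, and [6] extends the framework to partially observable domains. To our knowledge, this line of work contains neither matching memory lower bounds for actions with few events nor a square-root learner.

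Measuring a learner's long-term memory in bits goes back to Freivalds, Kinber and Smith [10]. Lange and Zeugmann [15] study learners that retain a bounded number of examples, and Kleinberg et al. [14] study generation and identification under related restrictions.

The closest lower bound is that of Flammarion et al. [9]. They reduce from the two-party index problem to show that learning regular languages from positive data takes exponential memory. The lower bounds of Theorems 1 and 3 follow the same pattern. As explained in Section 2.2, that pattern cannot give Theorem 2, because a stream for a deterministic action also carries negative information. Inequality (4) is an information-theoretic round elimination step, as in [16]. A square-root bound with three parties is also known for pointer jumping (see [2]).

The closest upper bound comes from apple tasting [12], an online prediction problem with one-sided feedback. Chase and Mehalel [7] obtain a deterministic square-root mistake bound by raising the weights of overruled experts, and the potential argument of Theorem 4 is a variant of theirs. Their weights depend on the whole history of play. What is new here is to assign permanent defaults in advance, in an order fixed by the stored observations, so that the rest of the history can be forgotten. The learner of Theorem 3 is a closure algorithm in the sense of [13].

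**Further directions.** Our bounds leave polynomial factors in $n$ undetermined. The learners of Section 3 enumerate the hypothesis class, and we do not know whether memory $2^{n/2}n^{O(1)}$ can be combined with time $2^{O(n)}$ per observation for $\mathsf{Det}(n,n)$. It would also be useful to find a combinatorial parameter that gives the optimal memory for each individual class of actions.
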